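# Commutativity hypotheses and the decidability of convergence of splitting methods for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for splitting methods for $(W+iT)x=b$ often assume that some of the matrices involved commute. We classify all such sets of hypotheses, for stationary iterations given by a rational expression in real symmetric positive definite matrices and an angle $\theta$. Convergence is required for all admissible data of all orders. If the graph of commuting pairs has no induced path or cycle on four vertices, then data of one explicit order suffice, and the convergent angles form a computable finite union of points and intervals. For every other graph, convergence is undecidable, and the possible sets of divergent angles are exactly the effectively open sets. The iterations that show this are artificial, but they use only real positive definite solves and their preconditioned matrices have real eigenvalues.

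*2020 Mathematics Subject Classification.* **65F10**. 03D35, 15A27.

*Keywords.* complex symmetric matrix, splitting iteration, commuting matrices, convergence analysis, undecidability.

## 1 Introduction

Our subject is the iterative solution of

$$Ax\equiv(W+iT)x=b,\qquad x,b\in\mathbb C^n, \tag{1.1}$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric positive definite (SPD). Systems of this kind occur in damped wave propagation and structural dynamics; see [1].

Many splitting methods are available for (1.1). Bai, Golub and Ng introduced the HSS method [2]. Bai, Benzi and Chen derived the MHSS method [3] and the PMHSS method [4], which involves an auxiliary SPD matrix. Li and Ma introduced a rotation angle $\theta$ [5], and Xie and Li developed this idea into the LME-HS method [6]. Under the hypothesis $WT=TW$, Xie and Li reduce the analysis to a scalar function, from which they study the convergent angles and the optimal angle. Commutativity plays the same role in the classical theory of alternating direction methods [7].

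When a method involves several matrices, usually only some pairs commute. We ask for which sets of commutativity hypotheses the analysis of [6] can be carried out for every method. Record the hypotheses as the edges of a graph $G$. For the rational iterations with SPD data defined in Section 2, we prove the following alternative.

- If $G$ has no induced path or cycle on four vertices, the worst case over all orders is the worst case at one explicit order. The convergent and the optimal angles can be computed exactly (Theorem 3.1).
- Otherwise, any recursively enumerable union of rational open intervals in $(0,\frac\pi2)$ is the set of divergent angles of some iteration, and convergence is undecidable (Theorem 3.3 and Corollary 3.1).

For instance, let $V_1,V_2$ be auxiliary SPD matrices with $V_1W=WV_1$ and $V_2T=TV_2$. Then convergence is decidable. Adding the apparently simplifying hypothesis $WT=TW$ makes it undecidable.

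The closest earlier results concern matrix polynomials. With no commutativity, positivity and invertibility can be tested at a bounded order; see Helton [8] and Helton, Klep, McCullough and Volčič [9]. For two mutually commuting families, which includes the 4-cycle, undecidability results were proved by Slofstra [10] and by Ji et al. [11]. Mehta, Slofstra and Zhao [12] proved that positivity is undecidable in that setting. Undecidability for the cycle is therefore not new in itself.

To our knowledge, the case of the path, the resulting classification of all graphs, and the description of the divergence sets are new. Our proofs do not use [10, 11, 12]. The same two forbidden subgraphs govern certain decision problems for trace languages and graph groups [13, 14], and this suggested the form of the answer.

Section 2 defines the iterations, Section 3 contains the proofs, and Section 4 gives examples.

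## 2 The iteration methods

Let $G$ be a graph on $\{1,\dots,g\}$. By *$G$-data of order $n$* we mean real SPD matrices $X=(X_1,\dots,X_g)$ of order $n$ such that $X_jX_l=X_lX_j$ for every edge $jl$. Nothing is assumed about the other pairs. The matrices $W$ and $T$ are fixed nonempty sums of the $X_j$, for example $W=X_1$ and $T=X_2$.

An *expression* is built from the $X_j$, the scalars $\cos\theta$ and $\sin\theta$, and numbers in $\mathbb Q(i)$, using sums, products and inverses. Its *length* is the number of nodes of its expression tree. A *scheme* is an expression $P$ whose inverses exist for all $G$-data and all $\theta\in(0,\frac\pi2)$.

**Algorithm 2.1 (The iteration of a scheme).** Given $x^{(0)}\in\mathbb C^n$, compute

$$x^{(k+1)}=x^{(k)}+P(\theta,X)\,(b-Ax^{(k)}),\qquad k=0,1,2,\dots$$

The iteration matrix is $Q=I-PA$. For example, LME-HS is the scheme

$$P=\sin\theta\,(\sin\theta\,W+\cos\theta\,T)^{-1}(W-iT)W^{-1}.$$

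Letting $X$ range over the $G$-data of all orders, we define the *convergence set*, the *divergence set* and the *worst-case factor*:

$$\mathcal C=\{\theta:\rho(Q(\theta,X))<1\text{ for all }X\},\qquad \mathcal D=\{\theta:\rho(Q(\theta,X))>1\text{ for some }X\},$$

$$\rho_G(\theta)=\sup_X\rho(Q(\theta,X)).$$

An angle is *optimal* if it minimizes $\rho_G$.

Let $N[j]$ consist of $j$ and its neighbours. We call $G$ *nested* if $N[j]\subseteq N[l]$ or $N[l]\subseteq N[j]$ for every edge $jl$. These graphs go back to Wolk [15].

Suppose that the condition fails at an edge $j_2j_3$. Choose $j_1\in N[j_2]\setminus N[j_3]$ and $j_4\in N[j_3]\setminus N[j_2]$. Then $j_1,j_2,j_3,j_4$ induce a path or a cycle. Conversely, such an induced subgraph violates the condition.

For a graph that is not nested, fix these four vertices and put

$$C_l=(I+X_{j_l})^{-1}(I-X_{j_l}),\qquad l=1,2,3,4.$$

These matrices are symmetric, have spectral norm less than one, and satisfy

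$$C_1C_2=C_2C_1,\qquad C_2C_3=C_3C_2,\qquad C_3C_4=C_4C_3. \tag{2.1}$$

Polynomials in $C_1,\dots,C_4$ are understood to be noncommutative. The transpose of such a polynomial is obtained by reversing its monomials.

**Algorithm 2.2.** Let $K=K^T$ be a polynomial in $C_1,\dots,C_4$ with coefficients in $\mathbb Q[\sin\theta]$, scaled so that $\|K\|\le\frac14$ on contractions. Put $M=I+W+T$ and apply Algorithm 2.1 with

$$P=M^{-1}KM^{-1}(W-iT)M^{-1}.$$

This method needs only products with the data and solves with the real SPD matrices $M$ and $I+X_{j_l}$.

The matrix $H=M^{-1}A^*M^{-1}AM^{-1}$ is Hermitian positive definite. It satisfies $\|H\|<4$, because $\|M^{-1/2}AM^{-1/2}\|\le2$ and $\|M^{-1}\|<1$. Since $PA$ is similar to $H^{1/2}KH^{1/2}$, its eigenvalues are real and lie in $(-1,1)$. Sylvester's law of inertia gives

$$\rho(Q)<1\iff K\succ0,\qquad\quad \rho(Q)>1\iff K\not\succeq0. \tag{2.2}$$

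## 3 Convergence analysis and decidability

We use Tarski's theorem [16]: every first-order formula over the ordered field $\mathbb R$ with rational coefficients can be effectively replaced by an equivalent formula without quantifiers. In one free variable, it therefore defines a finite union of points and intervals with algebraic endpoints.

We first treat nested graphs. Consider tuples of real symmetric matrices that commute along the edges of $G$. Call $X'$ *subordinate* to $X$ if, for each clique of $G$, every joint eigenvalue of the corresponding matrices of $X'$ is a joint eigenvalue of those of $X$. A tuple subordinate to $G$-data is again $G$-data.

**Lemma 3.1.** Let $G$ be nested, with cliques of size at most $c$. Let $X$ be such a tuple of order $n$, and let $\mathcal V\subseteq\mathbb R^n$ be a subspace of dimension at most $d$, where $d\ge1$. Then there are a subordinate tuple $X'$ of order $N=d^{2c+1}$ and a linear isometry $J:\mathcal V\to\mathbb R^N$ such that

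$$X_j'Ju=JX_ju\qquad\text{whenever } u,\ X_ju\in\mathcal V. \tag{3.1}$$

**Proof.** Induced subgraphs of $G$ are nested. If $z$ has maximal degree, then $N[j]\subseteq N[z]$ for all its neighbours $j$. Hence, if $G$ is connected, $z$ is adjacent to every other vertex.

It follows by induction that a subordinate tuple of order one exists: treat the components separately, and in a connected graph restrict to an eigenspace of $X_z$ and delete $z$. Adding copies of this tuple as direct summands raises the order. It is therefore enough to obtain order at most $N$.

We use induction on the number of vertices. If there are none, take any isometry into $\mathbb R^d$.

*Case 1: $G$ is disconnected.* Split it into two parts with no edge between them. The induction hypothesis gives two tuples of order $N$ and isometries $J_1,J_2$. After an orthogonal similarity of the second tuple, we have $J_1=J_2$. The two tuples together form $X'$.

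*Case 2: $z$ is adjacent to all other vertices.* Let $E_\lambda$ be the spectral projections of $X_z$. They commute with every $X_j$. The quadratic forms $\|E_\lambda u\|^2$ on $\mathcal V$ sum to $\|u\|^2$ and lie in a space of dimension at most $d^2$. By Carathéodory's theorem for cones, there are at most $d^2$ eigenvalues $\lambda$ and weights $w_\lambda>0$ with

$$\sum_\lambda w_\lambda\|E_\lambda u\|^2=\|u\|^2,\qquad u\in\mathcal V.$$

For each of them, apply the induction hypothesis to $G-z$ on the range of $E_\lambda$, with the subspace $E_\lambda\mathcal V$. This gives a tuple $X^\lambda$ of order $d^{2c-1}$ and an isometry $J_\lambda$. Set

$$X_z'=\bigoplus_\lambda\lambda I,\qquad X_j'=\bigoplus_\lambda X_j^\lambda\quad(j\ne z),\qquad Ju=\bigoplus_\lambda\sqrt{w_\lambda}\,J_\lambda E_\lambda u.$$

Then $J$ is an isometry and $X'$ is subordinate to $X$. Equation (3.1) follows from $X_jE_\lambda u=E_\lambda X_ju$. Q.E.D.

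**Theorem 3.1.** Let $G$ be nested, with cliques of size at most $c$, and let the iteration matrix $Q$ of a scheme have length $m$. For any $\theta$ and any $G$-data $X$, each eigenvalue of $Q(\theta,X)$ is an eigenvalue of $Q(\theta,X')$ for some subordinate $G$-data $X'$ of order

$$N=(4m)^{2c+1}.$$

Consequently $\mathcal C$, $\mathcal D$ and the set of optimal angles are finite, possibly empty, unions of points and intervals. Their endpoints have algebraic sines and can be computed from the scheme.

**Proof.** Let $Q(\theta,X)u=\lambda u$ with $u\neq0$. We assign an input vector to every node of the tree of $Q$, starting with $u$ at the root. Suppose that a node has input $y$.

- If the node is $F_1+F_2$, both children receive $y$.
- If it is $F_1F_2$, then $F_2$ receives $y$ and $F_1$ receives $F_2(X)y$.
- If it is $F_1^{-1}$, then $F_1$ receives $F_1(X)^{-1}y$.

Let $\mathcal V$ be spanned by the real and imaginary parts of the inputs $y$ and outputs $F(X)y$ of all nodes $F$. Then $\dim\mathcal V\le4m$. Apply Lemma 3.1 and extend $J$ complex linearly.

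Induction from the leaves gives $F(X')Jy=JF(X)y$ at every node. At an inverse node we use that $F_1(X')$ is invertible, which holds by the definition of a scheme. At the root we obtain $Q(\theta,X')Ju=\lambda Ju$ with $Ju\ne0$.

The three sets can thus be defined using data of order $N$ alone. These definitions are first-order formulas in $\sin\theta$, and Tarski's theorem applies. Q.E.D.

**Remark 3.1.** Subordination preserves every hypothesis on the joint eigenvalues of matrices that are assumed to commute. An example is $\sigma(W^{-1}T)\subseteq[\mu_{\min},\mu_{\max}]$ when $W=X_1$ and $T=X_2$ are adjacent.

We now turn to the other graphs. A subset of $\mathbb R$ is *effectively open* if it is the union of a recursively enumerable family of open intervals with rational endpoints. We first describe such a set by finitely many affine rules. We then express the rules through the joint eigenvalues of $C_2$ and $C_3$.

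Put $\mathbb N=\{1,2,\dots\}$ and $\Pi=\bigcup_{j\ge0}[12j+1,12j+3]$, and let $\tau\in(1,2)$. A *rule* has a variable $k$, a conclusion $f(k)\in S$, and finitely many premises. One premise is always $k\in\mathbb N$. Each of the others has the form

$$h(k)\in S\qquad\text{or}\qquad \tau k+\mu\in\Pi.$$

Here $\mu\in\mathbb N$, and $f,h$ are strictly increasing affine maps with integer coefficients that send $\mathbb N$ into $\mathbb N$.

For a finite list of rules, let $S_\tau$ be the smallest subset of $\mathbb N$ closed under them. Define $\widetilde S_\tau$ in the same way, with each premise $\tau k+\mu\in\Pi$ weakened to $\operatorname{dist}(\tau k+\mu,\Pi)<1$.

**Lemma 3.2.** Let $\Omega\subseteq(1,2)$ be effectively open. There are a finite list of rules and $n_0\in\mathbb N$ such that $n_0\in S_\tau$ for $\tau\in\Omega$, and $n_0\notin\widetilde S_\tau$ for $\tau\in(1,2)\setminus\Omega$.

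**Proof.** Register machines with increment, decrement and zero-test instructions compute all partial recursive functions [17]. We allow nondeterministic choices and add instructions $\mathrm{test}(\mu)$ for $1\le\mu\le12$. If the first register contains $j$, this instruction lets the run continue precisely when $2^j\tau+\mu\in\Pi$.

Consider the following machine, started with empty registers. It guesses an interval $\mathcal I$ from the enumeration of $\Omega$, a rational $\tau'$ and an integer $l\ge0$. It checks that

$$[\tau'-2^{2-l},\ \tau'+2^{2-l}]\subset\mathcal I.$$

For $j=0,\dots,l$, it finds $\mu_j\in\{1,\dots,12\}$ with $\operatorname{dist}(2^j\tau'+\mu_j,\,2+12\mathbb Z)\le\frac12$, and executes $\mathrm{test}(\mu_j)$ with $j$ in the first register. Then it accepts.

If $\tau\in\Omega$, choose $\mathcal I\ni\tau$, a large $l$, and $\tau'$ with $|\tau-\tau'|\le2^{-l-1}$. This run accepts.

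Conversely, suppose that a run accepts with the weakened tests. Then

$$\operatorname{dist}\big(2^j(\tau-\tau'),\,12\mathbb Z\big)<4,\qquad j=0,\dots,l.$$

We have $|\tau-\tau'|<1$. If $j<l$ and $2^j|\tau-\tau'|<4$, then $2^{j+1}|\tau-\tau'|<8$, and the displayed inequality improves this bound to $4$. Hence $|\tau-\tau'|<2^{2-l}$, so $\tau\in\mathcal I\subseteq\Omega$.

It remains to translate the machine into rules, which we do by Minsky's prime coding [17]. For each $\mu$, add a routine that starts at a new state $q_\mu$, clears all registers except the first, and ends at a new state $q_\mu'$. Number all states $1,\dots,p$. Encode the state $q$ with register contents $r_1,r_2,\dots$ as

$$\langle q,k\rangle=pk+q,\qquad k=\prod_jp_j^{r_j},$$

where $p_1=2,p_2=3,\dots$ are the primes. An instruction leading from $q$ to $q'$ is translated as follows.

| Instruction | Conclusion | Premises besides $k\in\mathbb N$ |
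|---|---|---|
| increment register $j$ | $\langle q,k\rangle\in S$ | $\langle q',p_jk\rangle\in S$ |
| decrement register $j$ | $\langle q,p_jk\rangle\in S$ | $\langle q',k\rangle\in S$ |
| register $j$ is zero (one rule for each $0<e<p_j$) | $\langle q,p_jk-e\rangle\in S$ | $\langle q',p_jk-e\rangle\in S$ |
| $\mathrm{test}(\mu)$ | $\langle q,k\rangle\in S$ | $\langle q',k\rangle\in S$, $\langle q_\mu,k\rangle\in S$ |
| end of a clearing routine | $\langle q_\mu',k\rangle\in S$ | $\tau k+\mu\in\Pi$ |
| accept | $\langle q,k\rangle\in S$ | none |

By induction on runs and on derivations, a configuration of the original machine has its code in $S_\tau$ exactly when some run from it accepts. The same holds for $\widetilde S_\tau$ with the weakened tests. Take $n_0$ to be the code of the initial configuration. Q.E.D.

The next lemma stores several matrices in two.

**Lemma 3.3.** For each $s$ there are $\epsilon\in(0,1)$ and rational polynomials $\pi_1,\dots,\pi_s$ in two noncommuting variables, of norm at most one on contractions, with the following property. Let $B$ be a symmetric contraction on $\mathbb R^d$, and let $R_1,\dots,R_s\in\mathbb R^{d\times d}$ have norm at most $\epsilon$. Then there are symmetric contractions $\widehat C,\widehat B$ on a finite-dimensional space containing $\mathbb R^d$ such that

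$$\widehat C^2\xi=\xi,\qquad \widehat B\xi=B\xi,\qquad \pi_\ell(\widehat C,\widehat B)\xi=R_\ell\xi\qquad(\xi\in\mathbb R^d,\ 1\le \ell\le s).$$

**Proof.** Use blocks of order $d$, indexed by $0,\dots,s+2$, and identify $\mathbb R^d$ with block $0$. Put

$$\widehat C=\begin{pmatrix}0&I\\ I&0\end{pmatrix}\oplus\tfrac12I\oplus\dots\oplus\tfrac1{s+2}I.$$

Interpolation gives rational polynomials $q_j$, depending only on $s$, with the following action. The matrix $q_1(\widehat C)$ exchanges blocks $0$ and $1$ and annihilates the others. For $j\ge2$, the matrix $q_j(\widehat C)$ projects onto block $j$. Define

$$\pi_\ell(y,z)=\nu\,q_1(y)\,z\,q_2(y)\,z\,q_{\ell+2}(y)\,z\,q_1(y),$$

where the rational number $\nu\in(0,1]$ makes the absolute values of the coefficients of each $\pi_\ell$ sum to at most one.

Let $\sigma=1/(s+2)$ and $\epsilon=\nu\sigma^3$. Define $\widehat B$ by

$$\widehat B_{00}=B,\qquad \widehat B_{1j}=\widehat B_{j1}=\sigma I\quad(j\ge2),\qquad \widehat B_{2,\ell+2}=\widehat B_{\ell+2,2}^T=\frac{R_\ell}{\nu\sigma^2},$$

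with all other blocks zero. It is the direct sum of $B$ and an $(s+2)\times(s+2)$ array of blocks of norm at most $\sigma$. Hence it is a contraction. The product $\pi_\ell(\widehat C,\widehat B)$ carries $\xi$ through the blocks $0,1,\ell+2,2,1,0$ and returns $R_\ell\xi$. Q.E.D.

A number $x$ will be represented by the eigenvalue $1/x$. For $\Sigma\subseteq\mathbb R$ and $\beta\in[-1,1]$, put

$$\varphi_\Sigma(\beta)=\beta^2\min\{1,\operatorname{dist}(1/\beta,\Sigma)\},\qquad\varphi_\Sigma(0)=0,$$

where the distance to the empty set is $\infty$. For $f(x)=\lambda x+\mu$ with $\lambda>0$, put

$$\Delta_f(\beta,\gamma)=\gamma-\lambda\beta-\mu\beta\gamma.$$

When $\beta\gamma\ne0$, this equals $\beta\gamma\,(1/\beta-f(1/\gamma))$.

**Lemma 3.4.** The function $\varphi_\Sigma$ takes values in $[0,1]$ and has Lipschitz constant at most $3$. If $f(\Sigma)\subseteq\Sigma'$, then

$$\varphi_{\Sigma'}(\beta)\le\kappa\big(\varphi_\Sigma(\gamma)+|\Delta_f(\beta,\gamma)|\big),\qquad\beta,\gamma\in[-1,1],$$

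where $\kappa$ depends only on upper bounds for $\lambda$, $1/\lambda$ and $|\mu|$.

**Proof.** The function is continuous, it is locally Lipschitz away from $0$, and $|\varphi_\Sigma'|\le2|\beta|+1$ almost everywhere. This proves the first assertion.

For the second, assume $\beta\ne0$ and put $a=2(1+|\mu|)/\lambda$. If $|\beta|>a|\gamma|$, then

$$|\Delta_f|\ge\lambda|\beta|/2\ge\lambda\varphi_{\Sigma'}(\beta)/2.$$

Otherwise $\gamma\neq0$, and

$$\operatorname{dist}(1/\beta,\Sigma')\le\lambda\operatorname{dist}(1/\gamma,\Sigma)+|\Delta_f|/|\beta\gamma|.$$

Truncating at $1$ and multiplying by $\beta^2$ gives $\varphi_{\Sigma'}(\beta)\le\max\{1,\lambda\}a^2\varphi_\Sigma(\gamma)+a|\Delta_f|$. Q.E.D.

**Theorem 3.2.** Let $\Omega\subseteq(1,2)$ be effectively open. There are finitely many polynomials $L_j$ and a polynomial $Z$ in $C_1,\dots,C_4$, with coefficients in $\mathbb Q[\tau]$, that have the following properties.

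1) If $\tau\in(1,2)\setminus\Omega$, then $Z^TZ\preceq\sum_jL_j^TL_j$ for all real symmetric contractions, of any order, that satisfy (2.1).

2) If $\tau\in\Omega$, there are real symmetric contractions that satisfy (2.1) and $C_4C_1=C_1C_4$, and a real vector $v$, such that

$$L_jv=0\ \text{ for all }j,\qquad C_1^2v=v,\qquad Zv\ne0.$$

**Proof.** *Construction.* Take the rules of Lemma 3.2, and let $f_r(k)\in S$ be the conclusion of rule $r$. With the polynomials of Lemma 3.3, put

$$F_\ell=\pi_\ell(C_1,C_3),\qquad D_\ell=\pi_\ell(C_4,C_2).$$

For contractions satisfying (2.1), the matrix $F_\ell$ is a contraction commuting with $C_2$, and $D_\ell$ is a contraction commuting with $C_3$. Each use below takes a new index $\ell$. The number $s$ of indices depends only on the rules.

Let each of $u_{\mathbb N},u_\Pi,u_S$ and $z_r$, one for every rule, be a separate $D_\ell$. Let $\eta\in(0,1]$ be a rational number, to be fixed later. For a scalar polynomial $\Delta(\beta,\gamma)$ and a polynomial $w$ in $C_1,\dots,C_4$, write

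$$[\Delta]w=\eta F_\ell D_\ell w.$$

Whenever such a term is used, we put the two polynomials

$$\Delta(C_2,C_3)D_\ell w,\qquad (C_2-C_3)w \tag{3.2}$$

on the list of the $L_j$. We also put on the list the difference of the two sides of each of the equations

$$\begin{aligned}
u_{\mathbb N}&=[1-\beta]I+[\Delta_{x+1}]u_{\mathbb N},\\
u_\Pi&=[1-2\beta-\beta\gamma]I+[\Delta_{x+12}]u_\Pi,\\
u_S&=\textstyle\sum_r[\Delta_{f_r}]z_r,\\
z_r&=[\lambda\Delta_{h^{-1}}]u_\Sigma .
\end{aligned}\tag{3.3}$$

The last equation is imposed for every premise $h(k)\in\Sigma$ of every rule $r$. Here $\Sigma$ is $\mathbb N$, $\Pi$ or $S$, and $h(k)=\lambda k+\mu$ with $\lambda\ge1$. Note that $\lambda\Delta_{h^{-1}}=\lambda\gamma-\beta+\mu\beta\gamma$ has coefficients in $\mathbb Q[\tau]$.

Finally, put $Z=F_\ell u_S$ with one more new index, and add $(C_2-n_0^{-1}I)Z$ to the list.

*Proof of 1).* Read $S$ as $\widetilde S_\tau$. Fix the contractions and a vector $v$, and write

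$$\delta=\max_j\|L_jv\|,\qquad |w|_\Sigma=\|\varphi_\Sigma(C_2)\,wv\|.$$

The matrices $C_2$ and $C_3$ have a common orthonormal eigenbasis. Hence a pointwise inequality $|\psi|\le\sum_j|\psi_j|$ on $[-1,1]^2$ implies

$$\|\psi(C_2,C_3)y\|\le\sum_j\|\psi_j(C_2,C_3)y\|\qquad\text{for every }y.$$

Consider a term $[\Delta]w$ of (3.3) that belongs to an affine map $f$, so that $|\Delta|\ge|\Delta_f|$. If $f(\Sigma)\subseteq\Sigma'$, then

$$\begin{aligned}
|[\Delta]w|_{\Sigma'}&\le\eta\,\|\varphi_{\Sigma'}(C_2)D_\ell wv\|\\
&\le\kappa\eta\,\big(\|\varphi_\Sigma(C_3)D_\ell wv\|+\delta\big)\\
&\le\kappa\eta\,\big(\|\varphi_\Sigma(C_3)wv\|+\delta\big)\\
&\le\kappa\eta\,\big(|w|_\Sigma+4\delta\big).
\end{aligned}\tag{3.4}$$

The first and third steps use the properties of $F_\ell$ and $D_\ell$. The second and fourth use Lemma 3.4 and the two polynomials in (3.2).

For the two remaining terms, observe that $1\in\mathbb N$ and $2+\gamma\in\Pi$. Thus $\varphi_{\mathbb N}(\beta)\le|1-\beta|$ and $\varphi_\Pi(\beta)\le|1-2\beta-\beta\gamma|$. It follows that

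$$|[1-\beta]I|_{\mathbb N}\le\delta,\qquad |[1-2\beta-\beta\gamma]I|_\Pi\le\delta. \tag{3.5}$$

Let $\Gamma_r$ be the set of $k\in\mathbb N$ with $\operatorname{dist}(h(k),\Sigma)<1$ for every premise $h(k)\in\Sigma$ of rule $r$. For $\Sigma=\mathbb N$ or $S$, this inequality means membership. Therefore $f_r(\Gamma_r)\subseteq S$.

Let $\Lambda\ge2$ bound the slopes of all premises for all $\tau\in(1,2)$. We claim that

$$\varphi_{\Gamma_r}\le2\Lambda\sum_{\text{premises of }r}\varphi_{h^{-1}(\Sigma)}. \tag{3.6}$$

Put $x=1/\beta$. The claim is clear if $\operatorname{dist}(x,h^{-1}(\Sigma))\ge1/(2\Lambda)$ for some premise. Otherwise, the premise $k\in\mathbb N$ gives a positive integer $k$ with $|x-k|<1/(2\Lambda)$. This integer lies in $\Gamma_r$. Hence $\operatorname{dist}(x,\Gamma_r)=\operatorname{dist}(x,\mathbb N)$, which proves (3.6).

Now put

$$\Phi=|u_{\mathbb N}|_{\mathbb N}+|u_\Pi|_\Pi+|u_S|_S+\sum_r|z_r|_{\Gamma_r}.$$

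Each equation in (3.3), applied to $v$, holds with error at most $\delta$. We estimate the first three terms of $\Phi$ by the first three equations, using (3.4), (3.5) and the inclusions

$$\mathbb N+1\subseteq\mathbb N,\qquad\Pi+12\subseteq\Pi,\qquad f_r(\Gamma_r)\subseteq S.$$

We estimate $|z_r|_{\Gamma_r}$ by (3.6), followed by the last equation of (3.3) and by (3.4) with $f=h^{-1}$. Adding these estimates gives

$$\Phi\le\kappa_1(\eta\Phi+\delta).$$

The constant $\kappa_1$ depends only on the rules. In particular, it is independent of $\eta$, $\tau$, the matrices and their order. We now fix $\eta\le1/(2\kappa_1)$ and obtain $\Phi\le2\kappa_1\delta$.

By Lemma 3.2, $n_0\notin S$. Therefore

$$n_0^{-2}=\varphi_S(1/n_0)\le\varphi_S(\beta)+3|\beta-1/n_0|.$$

Since $|Z|_S\le|u_S|_S\le\Phi$, we conclude that

$$\|Zv\|\le n_0^2(2\kappa_1+3)\,\delta.$$

Multiplying all the $L_j$ by an integer larger than $n_0^2(2\kappa_1+3)$ proves 1).

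*Proof of 2).* Now $n_0\in S_\tau$. Hence there is a finite list of distinct true statements, ending with "$n_0\in S$", each of which is of one of the following kinds.

- "$x\in\mathbb N$", where $x=1$ or "$x-1\in\mathbb N$" occurs earlier.
- "$x\in\Pi$", where $x\in[1,3]$ or "$x-12\in\Pi$" occurs earlier.
- "$x$ satisfies the premises of $r$", where all these premises occur earlier.
- "$x\in S$", where $x=f_r(x')$ for one chosen earlier statement "$x'$ satisfies the premises of $r$".

These statements belong to $u_{\mathbb N}$, $u_\Pi$, $z_r$ and $u_S$, respectively. All the numbers $x$ are at least one.

Let $\mathcal B\subset[-1,1]$ consist of all the numbers $1/x$, together with $x-2$ for each statement "$x\in\Pi$" with $x\le3$. On $\mathbb R^{\mathcal B}$ put $Be_\beta=\beta e_\beta$. We choose the matrices $R_\ell$ below, apply Lemma 3.3, and set

$$C_1=I\otimes\widehat C,\quad C_2=\widehat B\otimes I,\quad C_3=I\otimes\widehat B,\quad C_4=\widehat C\otimes I,\qquad v=\sum_{\beta\in\mathcal B}e_\beta\otimes e_\beta. \tag{3.7}$$

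Diagonal vectors moved one tensor factor at a time are familiar from quantum correlations; compare [18]. The four commutation relations and $C_1^2v=v$ hold. On $\mathbb R^{\mathcal B}\otimes\mathbb R^{\mathcal B}$ we have $D_\ell=R_\ell\otimes I$ and $F_\ell=I\otimes R_\ell$.

Put $\omega=\eta\epsilon^2$. For each $w$ among $u_{\mathbb N},u_\Pi,u_S,z_r$, choose its matrix $R_\ell$ diagonal, so that

$$wv=\sum\omega^t\,e_{1/x}\otimes e_{1/x}.$$

The sum runs over the statements belonging to $w$, and $t\ge1$ is the position of the statement in the list. These matrices have norm at most $\epsilon$. Moreover, $C_2-C_3$ annihilates $v$ and all these vectors.

Consider an equation of (3.3). Each statement belonging to its left side is justified through exactly one term $[\Delta]w$ on its right side. Let the statement concern $x$ and have position $t$. Define $\gamma$ and $t'$ as follows.

- If the term belongs to an affine map $f$, then $x=f(x')$ for an earlier statement belonging to $w$. Put $\gamma=1/x'$, and let $t'$ be the position of that statement.
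- If the term is $[1-\beta]I$, put $\gamma=1$ and $t'=0$.
- If the term is $[1-2\beta-\beta\gamma]I$, put $\gamma=x-2$ and $t'=0$.

In each case $\Delta(1/x,\gamma)=0$, and $e_\gamma\otimes e_\gamma$ has coefficient $\omega^{t'}$ in $wv$. For the index $\ell$ of this term, define

$$R_\ell e_\gamma=(\omega^{t-t'}/\eta)^{1/2}e_{1/x},$$

and let $R_\ell$ vanish on the basis vectors not so used.

For a fixed term, $x$ and $\gamma$ determine each other. Thus $R_\ell$ is a weighted partial permutation, and $\|R_\ell\|\le(\omega/\eta)^{1/2}=\epsilon$. The vector $D_\ell wv$ is a combination of vectors $e_{1/x}\otimes e_\gamma$, all annihilated by $\Delta(C_2,C_3)$. Furthermore,

$$\eta F_\ell D_\ell\,(\omega^{t'}e_\gamma\otimes e_\gamma)=\omega^te_{1/x}\otimes e_{1/x}.$$

Hence the polynomials (3.2) annihilate $v$, and the equations (3.3) hold on $v$.

For the index of $Z$, take $R_\ell=\epsilon\,e_{1/n_0}e_{1/n_0}^T$. Then $Zv$ is a nonzero multiple of $e_{1/n_0}\otimes e_{1/n_0}$, so $(C_2-n_0^{-1}I)Zv=0$. This proves 2). Q.E.D.

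**Theorem 3.3.** Suppose that $G$ is not nested, and let $\Theta\subseteq(0,\frac\pi2)$ be effectively open.

1) For a suitable polynomial $K$, Algorithm 2.2 has $\mathcal D=\Theta$ and $\mathcal C=(0,\frac\pi2)\setminus\Theta$.

2) There is also a scheme, inverting only real SPD expressions, with $\rho_G(\theta)=\infty$ for $\theta\in\Theta$ and $\rho_G(\theta)\le\frac12$ for $\theta\notin\Theta$.

Conversely, the divergence set of every scheme is effectively open.

**Proof.** The map $\tau=1+\sin\theta$ from $(0,\frac\pi2)$ onto $(1,2)$ and its inverse are computable and increasing, so they preserve effectively open sets. Apply Theorem 3.2 to the image $\Omega$ of $\Theta$, and put

$$E=I-C_1^2+\sum_jL_j^TL_j.$$

For all $G$-data, $E$ is SPD. If $\theta\notin\Theta$, then

$$E-Z^TZ\succeq I-C_1^2\succ0. \tag{3.8}$$

If $\theta\in\Theta$, take the contractions and the vector $v$ from Theorem 3.2. For $0<a<1$, set

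$$X_{j_l}=(I+aC_l)^{-1}(I-aC_l),\qquad l=1,2,3,4,$$

and let all other $X_j$ equal $I$. These are $G$-data, because the four vertices induce a path or a cycle. Their associated contractions are $aC_1,\dots,aC_4$. As $a\to1$, we have $v^TEv\to0$, while $Zv$ tends to a nonzero vector. Therefore

$$\frac{\|Zv\|^2}{v^TEv}\to\infty. \tag{3.9}$$

For 1), let $K$ be a sufficiently small positive rational multiple of $E-Z^TZ$, and apply (2.2), (3.8) and (3.9).

For 2), take

$$P=\big(I-\tfrac12E^{-1}Z^TZ\big)(W+TW^{-1}T)^{-1}(I-iTW^{-1}).$$

Then $Q=\frac12E^{-1}Z^TZ$ has real eigenvalues, and $\rho(Q)=\frac12\max_{y\neq0}\|Zy\|^2/(y^TEy)$. The assertion again follows from (3.8) and (3.9).

For the converse, the angles at which $\rho(Q)>1$ for some data of a fixed order $n$ form an open set, by continuity. Tarski's theorem decides whether a given rational interval of values of $\sin\theta$ corresponds only to such angles. Running over all $n$ and all intervals enumerates $\mathcal D$. Q.E.D.

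**Corollary 3.1.** For any graph $G$, the following statements are equivalent.

1) $G$ has no induced path or cycle on four vertices.

2) Each scheme has an order $N$ such that, for every $\theta$, convergence for all $G$-data of order at most $N$ implies convergence for all $G$-data.

3) The convergence set of each scheme has finitely many connected components.

4) An algorithm decides, given a scheme and a rational value of $\sin\theta$, whether $\theta\in\mathcal C$.

If they fail, then 2), 3) and 4) already fail for one fixed instance of Algorithm 2.2.

**Proof.** By Theorem 3.1, statement 1) implies the others. Suppose that 1) fails. Let $\mathcal H\subset\mathbb N$ be recursively enumerable but not recursive, and apply Theorem 3.3 to

$$\Theta=\bigcup_{j\in\mathcal H}\Big\{\theta:\ \frac1{2j+1}<\sin\theta<\frac1{2j-1}\Big\}.$$

The angle with $\sin\theta=1/(2j)$ lies in $\mathcal C$ exactly when $j\notin\mathcal H$, so 4) fails. The set $\mathcal C$ has infinitely many components, so 3) fails. By Tarski's theorem, 2) fails as well. Q.E.D.

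**Corollary 3.2.** Fix $G$. Consider the problem of deciding whether a symmetric polynomial with rational coefficients is positive semidefinite on all real symmetric contractions that commute along the edges of $G$. This problem is decidable if and only if $G$ is nested.

**Proof.** The reduction in Theorem 3.1 applies to any polynomial and to any symmetric tuple commuting along $G$. For nested $G$, it transfers a negative eigenvalue to contractions of order $N$, so Tarski's theorem decides the problem.

For other graphs, apply Theorem 3.2 to $\Omega=1+\sin\Theta$, with $\Theta$ as in the preceding proof. At $\tau=1+1/(2j)$, the polynomial $\sum_lL_l^TL_l-Z^TZ$ is always positive semidefinite exactly when $j\notin\mathcal H$. Q.E.D.

**Remark 3.2.** Ill-conditioned data are not needed. If the eigenvalues of all the $X_j$ are restricted to $(1,2)$, put $C_l=2X_{j_l}-3I$. The proofs of Theorem 3.3 and Corollary 3.1 then go through with this substitution.

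## 4 Examples

The results concern data of every order, so we give exact examples in place of numerical tests.

**Example 1.** Every graph with at most three vertices is nested. Thus Theorem 3.1 covers all schemes in $W$, $T$ and one auxiliary SPD matrix, including LME-HS and PMHSS, under any pairwise commutativity hypotheses. Table 1 shows what happens with two auxiliary matrices.

**Table 1.** Schemes in the SPD data $V_1,W,T,V_2$.

| Pairs assumed to commute | Nested | Convergence |
|---|---|---|
| none | yes | decidable |
| $(W,T)$ | yes | decidable |
| $(V_1,W)$, $(T,V_2)$ | yes | decidable |
| $(V_1,W)$, $(W,T)$, $(T,V_2)$ | no | undecidable |
| $(V_1,W)$, $(W,T)$, $(T,V_2)$, $(V_1,T)$ | yes | decidable |

**Example 2.** A complex symmetric Sylvester equation has the coefficient matrix

$$A=I\otimes(W_1+iT_1)+(W_2+iT_2)\otimes I.$$

With $W_1,T_1,W_2,T_2$ SPD, the four Kronecker terms commute along a 4-cycle. The matrices in (3.7) have exactly this Kronecker form. Hence parts 1) and 2) of Theorem 3.3 hold for this class of equations.

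**Example 3.** We use a classical covering of the computable real numbers [19]. For each $j\ge1$, ask the $j$th program for a rational approximation with error at most $2^{-j-9}$. If it returns a rational number, take the open interval of radius $2^{-j-8}$ about that number.

The union of these intervals is effectively open, contains every computable real number, and has measure at most $2^{-7}$. Let $\Theta$ be its intersection with $(0,\frac\pi2)$.

For any graph that is not nested, Theorem 3.3 now gives one fixed instance of Algorithm 2.2 with two properties. With probability greater than $0.99$, a uniformly chosen angle makes it converge for all $G$-data. Yet for every computable angle, there are $G$-data with $\rho(Q)>1$.

## 5 Conclusions

For rational stationary iterations with SPD data, we have classified the sets of pairwise commutativity hypotheses under which convergence for all orders is decidable. For nested graphs, the scalar reduction used for LME-HS extends to a reduction to one explicit order. For all other graphs, no such reduction exists in general, and the divergence set can be any effectively open set.

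The order in Theorem 3.1 is not claimed to be sharp or practical. The schemes in Theorem 3.3 are counterexamples and are not proposed as solvers. They rule out a general decision procedure, although particular methods can still be analysed under the same hypotheses.
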